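# A STIRLING SERIES FOR OPTIMAL SEQUENTIAL SELECTION WITH GROWING STORAGE CAPACITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Among $N$ i.i.d. integrable variables with known distribution, $n$ must be selected on-line so as to maximize their expected sum. Pronzato evaluated the optimum up to $o(1)$ for fixed $n$ and an exactly exponential tail. We expand it to every order in $1/n$, with coefficients polynomial in $\log n$ and an error bound uniform in $N$ on the natural scale. The expansion holds when $n/N$ stays in a compact subinterval of $(0,1)$ near which the upper quantile function is smooth with nonzero derivative. Under a smooth tail condition of von Mises type, it remains uniform as $n/N\to0$. If the von Mises limit also exists, we obtain an explicit formula, uniform over $1\le n=o(N)$, whose error is negligible relative to the scale of the tail. Exponential, normal, gamma, uniform and finite-mean Pareto distributions are covered.

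## 1. INTRODUCTION AND PROBLEM STATEMENT

Items with values $x_1,\dots,x_N$ arrive one at a time, and each is irrevocably stored or discarded on arrival. The values are independent copies of a variable $x$ with known c.d.f. $F$ and $E|x|<\infty$. Let $V(N,n)$ be the largest expected sum obtainable by storing exactly $n$ items. For $x\ge0$ this is the problem of Pronzato [12], who writes $\tilde\lambda_m^k$ for $V(m+k,k)$. Theorem 4 of [12] states that, if the density equals $ae^{-bx}$ for large $x$, then

$$V(N,n)=\frac1b\log\frac{[a(N-n)/b]^n}{n!}+o(1),\qquad n\text{ fixed},\ N\to\infty. \tag{1}$$

The case where $n$ grows with $N$ is left open there.

For fixed $n$, limits in the extreme-value domains of attraction are known from Kennedy and Kertz [9] ($n=1$) and Faller and Rüschendorf [6]. Kong and Murthy [10] let $N\to\infty$ first and $n\to\infty$ afterwards. For a tail index $\gamma\in(0,1)$, they obtain the ratio $1-\gamma(1-\gamma)\log n/(2n)+O(1/n)$ to the off-line optimum.

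For $n$ proportional to $N$, first-order results appear in [2, 13], and Lueker [11] and Bray [4] show that the loss to the off-line optimum is logarithmic for regular distributions. In the related pricing problem, Wang and Wang [15] show that re-solving is within $O(1)$ of optimal. Abdallah and Reed [1] approximate the optimal pricing value in three separate regimes of inventory to market size, and establish second-order optimality of a run-out rule.

The logarithmic correction and the fixed-$n$ limits are therefore not new. To our knowledge, the new results are the convergence of the remainder after the logarithm for general smooth distributions, the expansion to all orders, and its uniformity across the regimes. Gnedin and Seksenbayev [7] obtained a constant term and a further term for on-line increasing subsequences. We share their general plan, a comparison argument followed by summation along a Markov process.

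Section 2 derives exact recurrences. The results are stated in Section 3 and proved in Section 4.

## 2. DECISION POLICIES

Write $\bar F=1-F$ and

$$Q(p)=F^{-1}(1-p),\qquad \Phi(p)=\int_0^pQ(u)\,du,\qquad g(y)=E(x-y)^+ .$$

Then $\Phi(p)=g(Q(p))+pQ(p)$. In state $(t,k)$, there remain $t$ items and $k$ free places.

### 2.1. Quantile feedback

The usual re-solving rule [4, 10] accepts the upper fraction $k/t$ of the distribution. Started at $(N,n)$, it has $H_t=H(N,n,t)$ free places when $t$ items remain. This variable is hypergeometric: it counts the marked balls among $t$ drawn without replacement from $N$ balls, of which $n$ are marked. We use this chain to represent the optimal gain.

### 2.2. Closed-loop optimal decisions

Put $s(t,k)=V(t,k)-V(t,k-1)$, with $s(t,0)=+\infty$ and $s(t,t+1)=-\infty$. In state $(t,k)$ the optimal threshold is $s(t-1,k)$, and

$$V(t,k)=V(t-1,k)+g(s(t-1,k)),\qquad 0<k<t. \tag{2}$$

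Taking differences gives the recurrence of Derman, Lieberman and Ross [5]:

$$s(t+1,k)=\Psi(s(t,k),s(t,k-1)),\qquad \Psi(y,y')=E\max(x,y)-g(y'), \tag{3}$$

for $1\le k\le t+1$. The map $\Psi$ is nondecreasing in both arguments. For $y\le y'$ it is the mean of $x$ clipped to $[y,y']$, so $s(t,k)$ is nonincreasing in $k$ by induction. Since $V(t,k)\le tE|x|$ and $V(t,t)-V(t,k-1)\ge-tE|x|$,

$$-\frac{tE|x|}{t-k+1}\le s(t,k)\le\frac{tE|x|}{k}. \tag{4}$$

Define $w(t,k)=V(t,k)-t\Phi(k/t)$. For $0<k<t$ and $p=k/t$, set

$$A(t,k)=t(t-1)\Big[p\,\Phi\Big(\frac{k-1}{t-1}\Big)+(1-p)\Phi\Big(\frac{k}{t-1}\Big)-\Phi(p)\Big],$$

$$B(t,k)=t\int_{Q(p)}^{s(t-1,k)}[p-\bar F(y)]\,dy .$$

Let both vanish for $k\in\{0,t\}$, and put $G=A+B$. Since $B/t=g(s)+ps-\Phi(p)$ at $s=s(t-1,k)$, equation (2) becomes

$$w(t,k)=p\,w(t-1,k-1)+(1-p)\,w(t-1,k)+G(t,k)/t. \tag{5}$$

Iteration yields, for $1\le t_0\le N$,

$$w(N,n)=E\,w(t_0,H_{t_0})+\sum_{t=t_0+1}^N\frac{E\,G(t,H_t)}{t}. \tag{6}$$

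For an array $u$, let $\hat u(t,\alpha)=E\,u(t,Y)$ with $Y\sim\mathrm{Bin}(t,\alpha)$. Deleting a random one of $t$ Bernoulli trials leaves $t-1$ Bernoulli trials, so (5) also gives

$$\hat w(t,\alpha)-\hat w(t-1,\alpha)=\hat G(t,\alpha)/t,\qquad \hat w(1,\alpha)=0. \tag{7}$$

## 3. PERFORMANCE CHARACTERISTICS

### 3.1. Expansion to all orders

Let $\mathcal D=p\,d/dp$, and define

$$\sigma(p)=-pQ'(p),\qquad \beta(p)=\tfrac12(1-p)\sigma(p).$$

Call a nondegenerate interval $K\subset(0,1)$ *regular* if $Q$ is $C^\infty$ with $Q'<0$ on a neighbourhood of $K$ in $(0,1)$, and one of the following holds.

- **(R1)** $K$ is compact.
- **(R2)** $K=(0,p_1]$, each ratio $\mathcal D^i\sigma/\sigma$ is bounded on $K$, and $\limsup_{p\to0}(-\mathcal D\sigma/\sigma)<1$.

Away from $K$, only integrability is required. Let $\mathcal C$ be the algebra of smooth functions $f$ on $K$ with $\mathcal D^if$ bounded for every $i\ge0$.

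**Theorem 1** *Let $K$ be regular. There exist $c\in\mathcal C$ and polynomials $P_j(\alpha,\cdot)$, $j\ge1$, of degree at most $j+1$ and with coefficients in $\mathcal C$, with the following property. For every $M\ge1$ and all positive integers $n,N$ with $\alpha=n/N\in K$,*

$$V(N,n)=N\Phi(\alpha)-\sigma(\alpha)\Big[\frac{1-\alpha}{2}\log n+c(\alpha)+\sum_{j=1}^{M-1}\frac{P_j(\alpha,\log n)}{n^j}+O\Big(\frac{(\log 2n)^{M+1}}{n^M}\Big)\Big]. \tag{8}$$

*The implied constant depends only on $F$, $K$ and $M$. The function $c$ is given by the convergent series*

$$\sigma(\alpha)c(\alpha)=-\beta(\alpha)\log\alpha-\sum_{t\ge2}\Big[\frac{\hat G(t,\alpha)}t+\beta(\alpha)\log\frac t{t-1}\Big]. \tag{9}$$

The optimal thresholds follow by subtracting (8) at $n-1$ from (8) at $n$, with $M=3$ and a slightly larger interval. Lemma 1 below covers bounded $n$. The result is

$$s(N,n)=Q(\alpha)-\frac{\mathcal D\beta(\alpha)\log n+\mathcal D(\sigma c)(\alpha)-\alpha\sigma(\alpha)/2}{n}+O\Big(\frac{\sigma(\alpha)(\log 2n)^2}{n^2}\Big). \tag{10}$$

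In the variable $x=Q(p)$, the function $\sigma$ is the Mills ratio $\bar F/F'$, and $\mathcal D=-\sigma\,d/dx$. Hence the tail conditions in (R2) hold when this ratio and all its derivatives are bounded at infinity and its first derivative tends to zero. This covers exponential, gamma, normal and half-normal tails. They also hold when $\sigma$ is proportional to $p^{-\gamma}$ with $\gamma<1$, as for uniform and finite-mean Pareto distributions.

Selecting the rejected items gives $V_x(N,n)=NEx+V_{-x}(N,N-n)$. Thus every $1\le n<N$ is covered if $(0,1/2]$ is regular for both $x$ and $-x$. Some regularity is necessary, since gaps bordered by a vanishing density can cause polynomial losses [3].

### 3.2. Small storage ratio

For $\gamma<1$, put $\zeta_0=0$ and let $\zeta_k>\zeta_{k-1}$ be the unique solution of

$$\zeta_k^{1-\gamma}-\zeta_{k-1}^{1-\gamma}=(1-\gamma)\zeta_k^{-\gamma}. \tag{11}$$

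Define

$$\omega_\gamma(n)=\frac{n-n^\gamma\zeta_n^{1-\gamma}}{\gamma(1-\gamma)}\quad(\gamma\ne0),\qquad \omega_0(n)=\log n!-n\log n+n .$$

**Theorem 2** *Let $K$ be regular of type (R2), and assume that $-\mathcal D\sigma/\sigma\to\gamma$ as $p\to0$. Then, as $\alpha=n/N\to0$, uniformly in $n\ge1$,*

$$V(N,n)=N\Phi(\alpha)-(1-\alpha)\sigma(\alpha)\,[\omega_\gamma(n)+o(1)]. \tag{12}$$

*Moreover, $c(0+)=\lim_n[\omega_\gamma(n)-\frac12\log n]$, which equals $\frac12\log2\pi$ when $\gamma=0$.*

**Example:** Under the hypothesis of (1), $Q(p)=b^{-1}\log(a/(bp))$ and $\sigma=1/b$ for small $p$. Theorem 2 gives, for every $1\le n=o(N)$,

$$V(N,n)=\frac1b\log\frac{(aN/b)^n}{n!}+\frac{n\log n}{2bN}+o(1). \tag{13}$$

This exceeds the expression in (1) by $b^{-1}[-n\log(1-\alpha)+\frac\alpha2\log n]+o(1)$. Within the range $n=o(N)$, formula (1) therefore remains valid exactly when $n=o(\sqrt N)$. ⋄

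## 4. PROOFS

Every regular $K$ has a regular enlargement $K^+$ containing $pu$ for all $p\in K$ and all $u$ in some neighbourhood of $1$. Statements are proved for all regular intervals, so they may be used on such enlargements. For some $L$, we have on $K^+$

$$\frac{\sigma(p')}{\sigma(p)}\le\max\Big(\frac p{p'},\frac{p'}p\Big)^L,\qquad\text{and under (R2)}\quad g(Q(p))=\int_0^p\sigma\le Cp\,\sigma(p). \tag{14}$$

The last bound holds because $\sigma(pu)\le Cu^{-\gamma'}\sigma(p)$ for $u\le1$ and some $\gamma'<1$. Constants $C$ never depend on the state.

### 4.1. Location of the thresholds

**Lemma 1** *For $t$ large and $k/t\in K$, we have $s(t,k)=Q(z/t)$, where $z/t\in K^+$, $z\ge1/C$ and $|z-k|\le C\log2k$.*

A similar logarithmic correction occurs for monotone difference schemes near a rarefaction wave [8].

*Proof.* Take $\sup K^+<p_2<p_3<1$ in the interval where $Q$ is smooth with $Q'<0$. Choose smooth functions $Q_\pm$ on $(0,1]$, with negative derivatives and equal to $Q$ on $K^+$, such that

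$$Q_+\ge Q\text{ on }(0,1),\qquad Q_-\le Q\text{ on }(0,p_3],\qquad Q_-(p_2)\le-\frac{E|x|}{1-p_3}.$$

To the right of $K^+$, this is done by flattening $Q_+$ and steepening $Q_-$. Under (R1), do the reverse on the left, making $Q_-$ affine and $Q_+(p)=C/p$ near $0$, with $C\ge E|x|$. This is possible because $Q(p)\le E|x|/p$. After increasing $L$, the functions $\sigma_\pm=-pQ_\pm'$ satisfy the first bound of (14) on $(0,1]$.

For $0<d<z\le T$ and $T\ge1$, put

$$I=Q_\pm\Big(\frac z{T+1}\Big)-Q_\pm\Big(\frac zT\Big)=\int_T^{T+1}\sigma_\pm(z/\tau)\frac{d\tau}\tau,\qquad J=\int_{(z-d)/T}^{z/T}\sigma_\pm .$$

With $\kappa=\sigma_\pm(z/T)/T$,

$$(1+1/T)^{-L-1}\le I/\kappa\le(1+1/T)^L,\qquad d(1-d/z)^L\le J/\kappa\le d(1-d/z)^{-L}. \tag{15}$$

We have $\bar F(Q_+(u))\le u$, and $\bar F(Q_-(u))\ge u$ for almost every $u\le p_3$. Consequently

$$\Psi\big(Q_\pm(z/T),Q_\pm((z-d)/T)\big)-Q_\pm(z/T) \tag{16}$$

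is at most $J$ for $Q_+$. It is at least $J$ for $Q_-$ when $z/T\le p_3$.

*Lower bound.* Set $d_k=1+(2L+1)/z_{k-1}$ and $z_k=z_{k-1}+d_k$. Then $k\le z_k\le k+C\log2k$. If $z_0$ is large, then for all $k\ge1$

$$d_k(1-d_k/z_k)^L=1+(L+1)/z_k+O(z_k^{-2})\ge(1+1/z_k)^L.$$

Thus $J\ge I$ for $z=z_k$, $d=d_k$ and $T\ge z_k$. We show by induction on $t$ that

$$s(t,k)\ge Q_-(\min(z_k/t,1)),\qquad 1\le k\le p_3t.$$

The claim is empty for $t=1$. At time $t+1$, it follows from (4) if $z_k\ge p_2(t+1)$. Otherwise $t+1>z_0$, so that $k\le z_k\le p_3t$ when $z_0$ is large. The induction hypothesis, (3) and (16) with $T=t$ then give

$$s(t+1,k)\ge Q_-(z_k/t)+J\ge Q_-(z_k/(t+1)).$$

*Upper bound.* Let $\Lambda=2^{2L+1}$, take $y_1\in(0,1)$ small, and now set

$$d_k=\frac{y_{k-1}}{y_{k-1}+\Lambda},\qquad y_k=y_{k-1}+d_k\qquad(k\ge2).$$

The increments are bounded below, so $y_k\ge k/C$ and $1-d_k=O(1/k)$. Hence $k-C\log2k\le y_k\le k$. With $u=\min(1,1/y_{k-1})$ and $T\ge k$,

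$$(1-d_k/y_k)^{-L}(1+1/T)^{L+1}\le(1+u)^{2L+1}\le1+\Lambda u\le1/d_k .$$

Thus $J\le I$ for $z=y_k$ and $d=d_k$. We claim that

$$s(t,k)\le Q_+(y_k/(t+1)),\qquad t\ge0,\quad 1\le k\le t+1 .$$

This is trivial for $k=t+1$. For $k\ge2$, the induction step follows from (3) and (16) with $T=t+1$. For $k=1$ under (R1), the claim follows from (4). For $k=1$ under (R2), the induction step needs $g(Q(y_1/T))\le I$. By (14) the left side is at most $Cy_1\kappa$, and by (15) the right side is at least $2^{-L-1}\kappa$. A small $y_1$ suffices.

For large $t$ and $k/t\in K$, both $y_k/(t+1)$ and $z_k/t$ lie in $K^+$, where $Q_\pm=Q$. The lemma follows. ∎

### 4.2. The terms $A$ and $B$

Let $\Delta u(t,k)=u(t,k+1)-u(t,k)$. We write $f\lesssim h$ if $|f|\le C_\varepsilon\nu^\varepsilon h$ for every $\varepsilon>0$. Here $\nu\ge1$ is the capacity variable in use, namely $k$, $n$ or $\alpha t$. A bound *on $K$* concerns the states with $p=k/t\in K$ (or $\alpha\in K$), and $\sigma$ is evaluated at that ratio.

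Call an array $u$ *tame* if

$$|u(t,k)|\le C\sigma(\alpha)(\alpha t+k)^C\qquad(\alpha\in K,\ t\ge1/\alpha,\ 0\le k\le t).$$

It suffices that $u(t,0)=0$, that $|u|\le Ct^C$ everywhere, and, under (R2), that $|u|\le C\sigma(p)k^C$ on $K$. Under (R1) this is immediate. Under (R2), use (14) when $p\in K$. When $p>p_1$, use $t\le Ck$ and $\sigma(\alpha)\ge t^{-L}/C$. In the estimates below, tameness settles the case of a bounded capacity variable.

Call $f(p,z)$ *admissible* if all derivatives $\mathcal D^i\partial_z^jf$ are bounded for $p\in K$ and $z$ in a fixed neighbourhood of $0$.

**Lemma 2** *The arrays $w,A,B$ are tame, and $\Delta w\lesssim\sigma/k$ on $K$. Put $\delta=[s(t-1,k)-Q(p)]/\sigma(p)$. There are admissible $f_1,f_2,f_3$ such that, for $p\in K$ and $k$ large,*

$$A=\sigma(p)f_1(p,1/k),\qquad \sigma(p)f_1(p,0)=-\beta(p), \tag{17}$$

$$\delta=\frac{\Delta w(t-1,k-1)}{\sigma(p)}+\frac{f_2(p,1/k)}k\lesssim\frac1k, \tag{18}$$

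$$B=k\,\sigma(p)\,\delta^2f_3(p,\delta). \tag{19}$$

*Proof.* We have $\Delta w(t,k)=s(t,k+1)-t\int_{k/t}^{(k+1)/t}Q$. By Lemma 1 and (14), this is $O(\sigma\log(2k)/k)$. The function

$$q(p,\theta)=\frac{Q(p(1+\theta))-Q(p)}{\sigma(p)}=-\int_0^\theta\frac{\sigma(p(1+u))}{\sigma(p)}\frac{du}{1+u}$$

is admissible, with $q(p,0)=0$ and $\partial_\theta q(p,0)=-1$. By implicit differentiation, its inverse $q^{-1}$ in the second variable is admissible. So is $\rho(p,\theta)=-\theta^{-2}\int_0^\theta q(p,u)\,du$, and $\rho(p,0)=1/2$.

Put $z=1/k$ and $\theta_y=(p-y)z/(1-pz)$, so that $(k-y)/(t-1)=p(1+\theta_y)$. Subtracting from $\Phi$ its tangent at $p$ leaves $A$ unchanged, and gives (17) with

$$f_1=-\frac{(1-p)^2\rho(p,\theta_1)+p(1-p)\rho(p,\theta_0)}{1-pz}.$$

Equation (18) holds with $zf_2=\int_0^1q(p,\theta_y)\,dy$. Since $\bar F(Q(p)+\sigma(p)y)=p[1+q^{-1}(p,y)]$, equation (19) holds with $\delta^2f_3=-\int_0^\delta q^{-1}(p,y)\,dy$.

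All three arrays are polynomially bounded, by (4) and $|Q(k/t)|\le tE|x|$ for $0<k<t$. Under (R2), Lemma 1 and (14) give

$$w(t,1)=s(t,1)-Q(1/t)-t\int_0^{1/t}\sigma=O(\sigma(1/t)).$$

Summing $\Delta w$ shows that $w$ is tame. For $A$ and $B$, only bounded $k$ and large $t$ remain to be considered. After subtracting the tangent, the bracket defining $A$ is $O(p^2\sigma)$ by (14) and $\theta_0=O(p)$. By Lemma 1, the integral defining $B$ has length $O(\sigma)$ and integrand $O(p)$. Both arrays are therefore $O(\sigma)$ there. ∎

### 4.3. Differences of every order

The term $B$ depends on one difference of $w$. The main point is that the averaging in (6) gains two.

**Lemma 3** *Let $u$ be tame, with $\Delta^iu\lesssim\sigma k^{-m}$ on $K^+$. Let $\alpha\in K$ and $\nu=\alpha t\ge1$. Let $Y$ be a sum of independent Bernoulli variables with mean $\nu+O(1)$ and variance $v$. Whenever the expressions are defined:*

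*(a) $E\,\Delta^iu(t,Y)\lesssim\sigma(\alpha)\nu^{-m}$;*

*(b) $E\,\Delta^{i+2}u(t,Y)\lesssim\sigma(\alpha)\nu^{-m}/(1+v)$;*

*(c) if $i=2$ and $\nu$ is an integer, then $\hat u(t,\alpha)-u(t,\nu)\lesssim\sigma(\alpha)\nu^{1-m}$.*

*Proof.* We may take $\nu$ large. Fix a small $\eta>0$ and consider the window $|k-EY|\le\nu^\eta\sqrt{1+v}$. By Bernstein's inequality, $Y$ falls outside it with probability at most $2\exp(-\nu^\eta/3)$. By Cauchy–Schwarz, any quantity bounded by $C\sigma(\alpha)(\nu+Y)^C$ contributes $O(\sigma(\alpha)\nu^{-R})$ on that event, for every $R$. Inside the window, $k\sim\nu$, $k/t\in K^+$ and $\sigma(k/t)\sim\sigma(\alpha)$. This proves (a).

The characteristic function of $Y$ has modulus at most $\exp(-2v\sin^2(\theta/2))$. Fourier inversion therefore bounds the second differences of its mass function by

$$\frac1{2\pi}\int_{-\pi}^{\pi}4\sin^2(\theta/2)\,e^{-2v\sin^2(\theta/2)}\,d\theta\le C(1+v)^{-3/2}.$$

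Set $\Delta^iu$ to zero outside the window enlarged by two points, at negligible cost, and sum by parts twice. There are $O(\nu^\eta\sqrt{1+v})$ terms. Since $\eta$ is arbitrary, (b) follows.

For (c), take $Y\sim\mathrm{Bin}(t,\alpha)$, whose mean is $\nu$ and whose variance is at most $\nu$. It remains to average the inequality

$$|u(t,Y)-u(t,\nu)-(Y-\nu)\Delta u(t,\nu)|\le(Y-\nu)^2\max|\Delta^2u|,$$

which holds in the window, with the maximum taken there. ∎

**Lemma 4** *On every regular interval, $\Delta^iw\lesssim\sigma k^{-i}$ for $i\ge1$. Also $\Delta^iA\lesssim\sigma k^{-i}$ and $\Delta^iB\lesssim\sigma k^{-i-1}$ for $i\ge0$.*

*Proof.* The bound for $A$ follows from (17), because $k\partial_k=\mathcal D-z\partial_z$ at fixed $t$. The first difference of $w$ is covered by Lemma 2.

Let $i\ge2$, and assume the bounds for $w$ at orders $1,\dots,i-1$ on every regular interval. By (18) and the discrete Leibniz rule, $\Delta^m\delta\lesssim k^{-m-1}$ for $m\le i-2$. Regard $f_3$ as a function of $X=(\log p,\delta)$, with bounded derivatives. Repeated use of the Leibniz rule and of

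$$\Delta f(X)=\int_0^1\nabla f(X+y\Delta X)\,dy\cdot\Delta X$$

gives $\Delta^m[f_3(p,\delta)]\lesssim k^{-m}$. Hence (19) yields

$$\Delta^mB\lesssim\sigma k^{-m-1},\qquad m\le i-2. \tag{20}$$

Marking one more ball changes $H(N,n,t)$ only if that ball is drawn. Iterating this observation gives

$$\Delta_n^i\,Ef(H(N,n,t))=\frac{t(t-1)\cdots(t-i+1)}{N(N-1)\cdots(N-i+1)}\,E\,\Delta^if(Y_t),$$

where $Y_t=H(N-i,n,t-i)$. The left side vanishes if $t<i$.

Let $\alpha=n/N\in K$ with $n$ large, and put $\nu=\alpha t$. The prefactor above is at most $(\nu/n)^i$. Every hypergeometric variable is distributed as a sum of independent Bernoulli variables [14]. The formulas for its mean and its variance $v_t$ give

$$|EY_t-\nu|\le i,\qquad 1+v_t\ge C^{-1}[1+\alpha t(N-t)/N].$$

Apply $\Delta_n^i$ to (6), holding $t_0=\lceil1/\alpha\rceil$ fixed. The first term is $O(\sigma n^{-i})$ by tameness, since $\alpha t_0\le2$. Use Lemma 3(a) for $A$. For $B$, use Lemma 3(b) with (20) at $m=i-2$. We obtain

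$$\Delta^iw(N,n)\lesssim\frac{\sigma(\alpha)}{n^i}\Big[1+\sum_{t=t_0+1}^N\Big(\frac1t+\frac{\alpha}{1+\alpha t(N-t)/N}\Big)\Big].$$

The sum is $O(\log 2n)$, because $t(N-t)/N\ge\frac12\min(t,N-t)$. This completes the induction, and (20) then holds at all orders. ∎

We also need an interpolation inequality of Landau–Kolmogorov type.

**Lemma 5** *Suppose that, on $K^+$, $u\lesssim\sigma k^{-M}$ and $\Delta^mu\lesssim\sigma k^{-m}$ for all $m\ge1$. Then $\Delta^iu\lesssim\sigma k^{-M-i}$ on $K$ for all $i$. The same holds for smooth functions of a real variable $k$, with derivatives in place of differences.*

*Proof.* Take $k$ large and $\eta\in(0,1)$. Choose $m>i$ with $m\eta\ge M$, and put $h=\lfloor k^{1-\eta}\rfloor$. Consider the Newton polynomial

$$P(y)=\sum_{l<m}\binom yl\Delta^lu(t,k).$$

For integers $0\le y\le mh$, we have $u(t,k+y)-P(y)\lesssim\sigma(h/k)^m\le\sigma k^{-M}$. Thus $P\lesssim\sigma k^{-M}$ at $0,h,\dots,(m-1)h$. By Lagrange interpolation, its coefficient of $y^l$ is $\lesssim\sigma k^{-M}h^{-l}$. Hence $\Delta^iu(t,k)=\Delta^iP(0)\lesssim\sigma k^{-M}h^{-i}$, and $\eta$ is arbitrary. In the smooth case, use the Taylor polynomial. ∎

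### 4.4. Proof of Theorem 1

An *expansion* will mean a finite sum

$$W(t,\alpha)=\sigma(\alpha)\sum_{j\ge0}\sum_{l=0}^{j+1}c_{jl}(\alpha)\,\nu^{-j}(\log\nu)^l,\qquad \nu=\alpha t,\quad c_{jl}\in\mathcal C.$$

It is *decaying* if it has no term with $j=0$. We regard $W$ as an array by taking $\alpha=k/t$ in an enlargement of $K$, and the value $0$ elsewhere. This array is tame, and $\Delta^mW\lesssim\sigma k^{-m}$ on $K$.

The following three rules hold up to an error $O(\sigma\nu^{-R})$, for any prescribed $R$.

(i) *$\hat W-W$ is a decaying expansion.* This is the classical expansion of Bernstein polynomials. Apply Taylor's formula in $\nu$ within the window of Lemma 3. Each derivative contributes a factor $1/\nu$ and does not raise the power of the logarithm. The linear term averages to zero. The binomial central moment of order $m\ge2$ is a polynomial in $\nu$ of degree at most $m/2$, with coefficients polynomial in $\alpha$. The remainder of order $m$ is $\lesssim\sigma\nu^{-m/2}$.

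(ii) *If $W$ is decaying, then $\sum_{\tau>t}W(\tau,\alpha)/\tau$ is a decaying expansion.* This follows from the Euler–Maclaurin formula and $1/t=\alpha/\nu$.

(iii) *The array $\Delta W(t-1,k-1)$ is a decaying expansion at $(t,k/t)$, all of whose terms have $l\le j$.* Evaluate each term of $W$ at ratio $p(1+\theta_y)$ and capacity $k-y$, for $y=0,1$, and expand in $1/k$. The leading terms cancel in the difference.

*The constant term.* Put

$$r(t,\alpha)=\hat G(t,\alpha)+\beta(\alpha)\,t\log\frac t{t-1}.$$

Lemma 2 gives $G+\beta(p)\lesssim\sigma/k$. Lemma 3(a) and rule (i) then give $r\lesssim\sigma/\nu$. For any array $u$,

$$\partial_\alpha^m\hat u(t,\alpha)=t(t-1)\cdots(t-m+1)\,E\,\Delta^mu(t,\mathrm{Bin}(t-m,\alpha)), \tag{21}$$

the derivative being zero if $t<m$. Lemmas 3 and 4 therefore give $\partial_\nu^mr\lesssim\sigma\nu^{-m}$ at fixed $t$. By Lemma 5, $\mathcal D^mr\lesssim\sigma/\nu$ for every $m$.

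Thus the series (9) converges locally uniformly with all its derivatives. Summing (7) gives

$$\hat w(N,\alpha)=W_1(N,\alpha)-\sum_{t>N}\frac{r(t,\alpha)}t,\qquad W_1=-\beta\log\nu-\sigma c. \tag{22}$$

To bound $\mathcal D^m(\sigma c)$ at a given $\alpha$, differentiate (22) with $N$ held fixed at $\lceil1/\alpha\rceil$. Tameness and (21) give $\mathcal D^m\hat w=O(\sigma)$. The derivatives of $\beta\log\nu$ and of the tail sum are also $O(\sigma)$. Hence $c\in\mathcal C$, and $W_1$ is an expansion.

The tail sum in (22) is $\lesssim\sigma/(\alpha N)$. Lemma 3(c), with $\Delta^2w\lesssim\sigma k^{-2}$, now yields $w-W_1\lesssim\sigma/k$.

*Higher orders.* Suppose that on every regular interval there is an expansion $W_M$, with $W_M-W_1$ decaying, such that

$$u=w-W_M\lesssim\sigma k^{-M}.$$

Lemmas 4 and 5 give $\Delta u\lesssim\sigma k^{-M-1}$ and $\Delta^2u\lesssim\sigma k^{-M-2}$. The following statements then hold in turn, each up to an error $\lesssim\sigma\nu^{-M-1}$.

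1. By (18) and (iii), $\sigma\delta$ is a decaying expansion with $l\le j$.
2. By Taylor's formula in (19), $B$ is a decaying expansion. The error in $\delta$ is multiplied by $k\sigma\,\partial_\delta(\delta^2f_3)\lesssim\sigma$. Products of at least two terms of $\delta$ have $j\ge2$ and $l\le j$, and the factor $k$ lowers $j$ by one.
3. By (17), rule (i) and Lemma 3(a), $r$ is a decaying expansion.
4. By (22) and (ii), $\hat w-W_1$ is a decaying expansion. By (i), so is $\hat u=\hat w-\hat W_M$.
5. By Lemma 3(c), $u(t,k)$ equals $\hat u(t,k/t)$.

Adding the expansion of $\hat u$ to $W_M$ defines $W_{M+1}$ and completes the induction.

The coefficients of $W_M$ with $j<M$ are unique: let $N\to\infty$ at a fixed rational $\alpha$, and use continuity. They define the polynomials $P_j$ independently of $M$. Finally, use $W_{M+1}$ and absorb its terms with $j\ge M$ into the remainder. This gives (8). ∎

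### 4.5. Proof of Theorem 2

We first rederive the fixed-$n$ limits (see [6, 9, 10]) in our normalization. As $p\to0$, $\sigma(pu)/\sigma(p)\to u^{-\gamma}$ locally uniformly in $u>0$. For $u\le1$ this ratio is dominated by $Cu^{-\gamma'}$.

Fix $k$ and write $s(t,k)=Q(z_t/t)$ for large $t$. By Lemma 1, $z_t$ stays in a compact subset of $(0,\infty)$. We prove by induction on $k$ that $z_t\to\zeta_k$. Let $z_t'\to\zeta_{k-1}$ be the corresponding sequence for $k-1$, with $z'_t=0$ if $k=1$. Equation (3) reads

$$\int_{z_{t+1}/(t+1)}^{z_t/t}\sigma(u)\frac{du}u=\int_{z'_t/t}^{z_t/t}\sigma(u)\,du .$$

By (14), the ratio of the endpoints on the left is $1+O(1/t)$. Division by $\sigma(z_t/t)$ therefore gives

$$\log z_{t+1}-\log z_t=\frac{1-\psi(z_t)+o(1)}t,\qquad \psi(z)=z\int_{\zeta_{k-1}/z}^1u^{-\gamma}du .$$

The continuous function $\psi$ is nonpositive up to $\zeta_{k-1}$, and then increases strictly from $0$ to $\infty$. The equation $\psi(z)=1$ is (11). The steps tend to zero. Outside any neighbourhood of $\zeta_k$, they eventually point towards $\zeta_k$ and have size at least a constant times $1/t$. Since $\sum1/t=\infty$, we conclude that $z_t\to\zeta_k$.

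Now $w(N,n)=\sum_{k\le n}[s(N,k)-Q(\alpha)]-N\int_0^\alpha\sigma$. For fixed $n$, it follows that

$$\frac{w(N,n)}{\sigma(\alpha)}\longrightarrow\sum_{k=1}^n\int_{\zeta_k/n}^1u^{-\gamma-1}du-\frac n{1-\gamma}=-\omega_\gamma(n). \tag{23}$$

The last equality uses $\zeta_k=k$ when $\gamma=0$, and the sum of (11) over $k$ otherwise.

Put $e_n=\omega_\gamma(n)-\frac12\log n$, and let $\varepsilon_n=C(\log2n)^2/n$ bound the error in the bracket of (8) for $M=1$. Comparing (8) and (23) gives $\limsup_N|c(n/N)-e_n|\le\varepsilon_n$. Since $\mathcal Dc$ is bounded and successive points $n/N$ have ratio tending to $1$,

$$\limsup_{\alpha\to0}|c(\alpha)-e_n|\le\varepsilon_n .$$

As $\varepsilon_n\to0$, the limit $c(0+)$ exists and $|c(0+)-e_n|\le\varepsilon_n$. Stirling's formula gives its value for $\gamma=0$. Using (8) again,

$$\Big|\frac{w(N,n)}{\sigma(\alpha)}+(1-\alpha)\omega_\gamma(n)\Big|\le2\varepsilon_n+|c(\alpha)-c(0+)|+\alpha\sup_m|e_m| .$$

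The right side is uniformly small for $n>n_0$ when $n_0$ is large and $\alpha$ is small. The finitely many $n\le n_0$ are covered by (23). This proves (12). ∎

## 5. FURTHER DEVELOPMENTS AND CONCLUSIONS

On any regular interval of storage ratios, the optimal gain has a uniform expansion to every order in the capacity. It plays the role that Stirling's series plays for the term $\log n!$ in (1).

The proof computes each $P_j$ from $\sigma$, $c$ and finitely many of their derivatives. We have a convergent series for $c$ and, under the hypothesis of Theorem 2, its limit at zero. We do not have a closed form for $c(\alpha)$ when $\alpha>0$. The extensions to unknown distributions, dependent observations and non-additive criteria raised in [12] are not treated here.

## 6. REFERENCES

[1] T. Abdallah and J. Reed. Regime-dependent approximations for the single-item dynamic pricing problem. *Operations Research*, doi:10.1287/opre.2025.1656.

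[2] S. C. Albright and C. Derman. Asymptotic optimal policies for the stochastic sequential assignment problem. *Management Science*, 19(1), 1972.

[3] O. Besbes, Y. Kanoria and A. Kumar. Dynamic resource allocation: algorithmic design principles and spectrum of achievable performances. *Operations Research*, 73(3), 2025.

[4] R. L. Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917.

[5] C. Derman, G. J. Lieberman and S. M. Ross. A sequential stochastic assignment problem. *Management Science*, 18(7), 1972.

[6] A. Faller and L. Rüschendorf. Optimal multiple stopping with sum-payoff. *Theory of Probability and Its Applications*, 57, 2013.

[7] A. Gnedin and A. Seksenbayev. Asymptotics and renewal approximation in the online selection of increasing subsequence. arXiv:1904.11213.

[8] E. Harabetian. Rarefactions and large time behavior for parabolic equations and monotone schemes. *Communications in Mathematical Physics*, 114, 1988.

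[9] D. P. Kennedy and R. P. Kertz. The asymptotic behavior of the reward sequence in the optimal stopping of i.i.d. random variables. *Annals of Probability*, 19(1), 1991.

[10] J. Kong and K. Murthy. Multiunit i.i.d. prophet inequalities via extreme value asymptotics. arXiv:2602.18756, 2026.

[11] G. S. Lueker. Average-case analysis of off-line and on-line knapsack problems. *Journal of Algorithms*, 29(2), 1998.

[12] L. Pronzato. Optimal selection of information with restricted storage capacity. In *Proc. ICASSP*, 1998.

[13] L. Pronzato. Optimal and asymptotically optimal decision rules for sequential screening and resource allocation. *IEEE Transactions on Automatic Control*, 46(5), 2001.

[14] V. A. Vatutin and V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications*, 27(4), 1982.

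[15] Y. Wang and H. Wang. Constant regret re-solving heuristics for price-based revenue management. arXiv:2009.02861.
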